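# Distributed Versus Centralized Power Allocation for Wireless Networks with Independent Fading and Mobility

Claude

*Autonomous unpublished manuscript*

***Abstract*—The capacity region of a time varying multi-hop wireless network is defined by a controller that sees every channel on every timeslot. We determine how much of this region remains when each link must choose its power and rate knowing only its own current state. We assume that node states (such as locations) and the fading states of node pairs are independent, with arbitrary known finite distributions. A node uses one link at a time, and a link has at most $K$ power and rate settings. If interference is additive, as in the SINR model, and each node has at most $\Delta$ neighbors, then the region shrinks by a factor of $O(\log^3(\Delta K)/\log\log(\Delta K))$, whatever the gains and the number of nodes. The exponent 3 is exact: some ON/OFF networks lose a factor of $\Omega(\log^3\Delta/(\log\log\Delta)^2)$. For general monotone interference among $N$ nodes, the loss is $O(\sqrt N\log(NK))$ and can be $\Omega(\sqrt N)$. A backpressure policy using outdated backlogs achieves these guarantees, although it need not be computationally efficient.**

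## I. INTRODUCTION

Fading and mobility can increase the throughput of a wireless network, because a scheduler can select links that happen to be strong and mutually compatible. Finding such links appears to require the current state of the whole network. Queue backlogs change slowly and can be reported late at no cost in throughput. Channel reports may be obsolete before they arrive.

Neely, Modiano, and Rohrs [1] found the capacity region $\Lambda$ of a time varying network with power control. They achieved it with a Dynamic Routing and Power Control (DRPC) policy, which extends the backpressure algorithm of [2] and observes all channels on every slot. For networks with interference they also proposed a distributed approximation based on random transmitter selection. In their mobile example it supported less than half the centralized data rate. This leaves open how much any distributed policy must lose.

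We answer this question for policies that exchange no current channel information. A link acts on its own state, together with information from earlier slots. The *loss factor* of a network is the factor by which $\Lambda$ must be shrunk before such policies can support all of it. We prove the following worst case bounds for the model of Section II, in which a node uses one link at a time.

| Network | Upper bound | Lower bound ($K=1$) |
|---|---|---|
| Additive interference, independent states | $O\left(\frac{\log^3(\Delta K)}{\log\log(\Delta K)}\right)$ | $\Omega\left(\frac{\log^3\Delta}{(\log\log\Delta)^2}\right)$ |
| Monotone interference, independent states | $O(\sqrt N\log(NK))$ | $\Omega(\sqrt N)$ |

The first row requires no geometry or symmetry. Every node may follow a different mobility law, and every direct and interfering gain may fade differently. In particular, when $K$ is polynomial in $N$, centralized and distributed control have the same exponent in every throughput scaling law for these networks. The second row shows that additivity is what makes this possible. Independence is also needed, as the loss can be linear in $N$ without it.

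Previous work on distributed control with private observations is found in [3], [4], where achievable performance is described by mixtures of local strategies. We use the definition of a distributed policy from [3], which also shows by example that a gap to centralized control can exist. Constant factor guarantees are known for symmetric users of one collision channel [5], identically distributed Rayleigh fading [6], and homogeneous mobility [7]. For general conflict graphs, greedy scheduling [8] and CSMA with limited backoff rates [9] have been analyzed under fading. Both rely on hearing neighbors, and their guarantees depend on graph parameters that can be polynomial in $\Delta$. The SINR approximations of [10] assume geometric path loss and knowledge of the instance. We know of no published subpolynomial bound on the loss factor for arbitrary gains.

Our main tool combines two known ideas. Conditioning on a few terms of an exchangeable sequence makes further terms nearly independent [11], [12]. In the container method [13]–[15], a small part of an independent set confines the rest, and a union bound over such parts controls a random sample. Our lower bound uses random subsets of an orthogonality graph over $\mathbb F_2$, as does the Ramsey construction of [16].

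The main contribution is a decoupling lemma that turns a centralized opportunistic schedule into independent decisions by the links, even when the interference pattern itself is random. We also construct networks showing that the resulting bounds are nearly exact.

Section II gives the model, and Section III gives the distributed capacity region and a stabilizing policy. Sections IV and V prove the upper bounds, and Section VI proves the lower bounds.

## II. THE SYSTEM MODEL

There are $N\ge2$ nodes, and time is slotted. The channel state $S(t)$ consists of a *node state* $Z_a$ for each node and a *pair state* $F_{ab}=F_{ba}$ for each pair of nodes. For example, $Z_a$ may be a location, and $F_{ab}$ may describe the fading in both directions. The process is ergodic on a finite set, and probabilities refer to its steady state. Values of probability zero are discarded.

*Independence assumption:* In steady state, all the variables $Z_a$ and $F_{ab}$ are mutually independent.

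The state of link $(a,b)$ is $S_{ab}=(Z_a,Z_b,F_{ab})$. Links with a common node therefore have dependent states.

In each of its states, a link has at most $K$ *modes*, and possibly none. A mode specifies a power and a code. A *transmission* $v$ consists of a link $(a(v),b(v))$, a state $s$ of that link, and a mode for that state, with power $P_v$ and rate $\mu_v>0$. It is *available* when the link is in state $s$. We write $\pi(v)$ for the probability of this event, and $\pi(V)=\sum_{v\in V}\pi(v)$.

On each slot a set $R$ of available transmissions is requested, at most one per link. Members of $R$ that share a node all fail. (A transmitter with two requests may stay silent, which only helps other links.) Successes are acknowledged, and data that is not delivered stays in its queue. We assume the network is *monotone*:

1. A transmission requested alone succeeds.
2. If $v$ succeeds in $R$, it succeeds in every subset of $R$ containing $v$.
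3. Success in $R$ depends on $S$ only through the states of the nodes taking part in $R$ and of pairs of these nodes.

A set is *feasible* if all its members succeed. The successful members of any $R$ form a feasible set.

Interference is *additive* if there are gains $\alpha_{ab}=\alpha_{ab}(S_{ab})\ge0$ and tolerances $J_v\ge0$ such that a member $v$ sharing no node with another member succeeds exactly when

$$\sum_{u\in R\setminus\{v\}}P_u\,\alpha_{a(u)b(v)}\le J_v.\tag{1}$$

An SINR threshold $\beta$ with noise $N_b$ corresponds to $J_v=P_v\alpha_{ab}/\beta-N_b$, where modes with $J_v<0$ are discarded. Two nodes are *neighbors* if, in some state and direction, they have a mode or a nonzero gain. We let $\Delta\ge1$ bound the number of neighbors of a node. The mobile network of [1, Section VI] has this form when powers are quantized and a node receives one signal at a time.

*Example (Shannon rates):* Suppose powers range over $[0,P_{tot}]$, rates are $\log(1+\mathrm{SINR})$, and full power SNRs are at most $\gamma$. Take an allocation maximizing a weighted sum of rates. Delete each link whose rate is below $1/N$ of its interference-free, full power rate. This loses at most half the sum, and the remaining powers are at least $P_{tot}/(N(1+\gamma))$. Round powers and then rates down to dyadic fractions of their maxima. Each rounding loses at most a factor of 2. Thus our upper bounds apply to this curve with $K=O(\log^2(N(1+\gamma)))$ and an extra factor of 8.

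Logarithms are natural unless a base is shown. The symbols $c$ and $C$ denote positive absolute constants that may change between statements, except where $c$ indexes a destination.

## III. THE DISTRIBUTED CAPACITY REGION

### A. The Regions $\Lambda$ and $\Lambda_d$

Let $\Gamma$ be the set of nonnegative matrices dominated by the expected link rates of some randomized rule that chooses a feasible set after seeing $S$. Let $\lambda_{ic}$ be the rate of traffic entering node $i$ for destination $c$. By [1, Theorem 1], the capacity region $\Lambda$ consists of the matrices $(\lambda_{ic})$ for which there are flows $f_{ab}^{(c)}\ge0$ with

$$\lambda_{ic}=\sum_bf_{ib}^{(c)}-\sum_af_{ai}^{(c)}\quad(i\ne c),\qquad\Big(\sum_cf_{ab}^{(c)}\Big)\in\Gamma.\tag{2}$$

**Definition 1.** A policy is *distributed* if the request of link $(a,b)$ on slot $t$ depends only on $S_{ab}(t)$ and common information $Y(t)$. The common information may include random seeds and the entire network history before slot $t$.

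A *strategy* assigns to each link a function from its state to a mode or to silence. Define $\Gamma_d$ in the same way as $\Gamma$, using mixtures of strategies. Define $\Lambda_d$ by (2) with $\Gamma_d$ in place of $\Gamma$.

**Definition 2.** The *loss factor* is the least $G$ for which $\Lambda\subseteq G\Lambda_d$.

For link weights $W\ge0$, let $\Psi(W)$ and $\Psi_d(W)$ be the largest weighted sums of rates over $\Gamma$ and $\Gamma_d$. Both sets are compact, convex, and closed under decreasing entries toward zero. By the separating hyperplane theorem and the linearity of (2),

$$\Psi(W)\le G\,\Psi_d(W)\ \text{ for all }W\ge0\quad\Longrightarrow\quad\Lambda\subseteq G\Lambda_d.\tag{3}$$

### B. A Stabilizing Policy

The following adaptation of DRPC is standard, and we include it to give $\Lambda_d$ its operational meaning. Call $(i,c)$ *routable* if $i\ne c$ and a path of links having modes leads from $i$ to $c$. Queues $U_i^{(c)}$ are kept only for routable pairs, and $U_c^{(c)}=0$. Data may be sent only to its destination or to such a queue.

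*Frame Based DRPC:* Divide time into frames of $L$ slots. Let $\tilde U$ be the backlog at the start of the previous frame.

1. Set $W_{ab}=\max_c[\tilde U_a^{(c)}-\tilde U_b^{(c)}]^+$, the maximum being over commodities allowed on the link.
2. Choose a strategy attaining $\Psi_d(W)$, and use it throughout the frame.
3. On each link with $W_{ab}>0$, send a maximizing commodity.

The policy uses channel statistics but not arrival rates. A whole frame is available for collecting backlogs and distributing the strategy.

**Theorem 1.** *(Distributed Capacity Region)* (a) If $S(t)$ is iid and independent of $Y(t)$, stability under a distributed policy requires $\lambda\in\Lambda_d$.

(b) Suppose arrivals are bounded, and arrivals and channels are modulated by a finite irreducible Markov chain. If $(1+\delta)\lambda\in\Lambda_d$ for some $\delta>0$, Frame Based DRPC has finite average backlog for all sufficiently large $L$.

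*Proof:* (a) Given the past and $Y(t)$, the expected link rates lie in $\Gamma_d$. By the strong law for bounded martingale differences, the time average link rates approach $\Gamma_d$ almost surely. A stable network has bounded total backlog along a sequence of times tending to infinity. Any limit point of the time average flows along this sequence satisfies (2) with $\Gamma_d$.

(b) The region $\Lambda_d$ is convex and contains a matrix that is positive on all routable pairs. Hence some $\epsilon>0$ can be added to all routable entries of $\lambda$ without leaving $\Lambda_d$. The corresponding flows give

$$\Psi_d(W)\ge\sum_{a,b,c}f_{ab}^{(c)}\big(\tilde U_a^{(c)}-\tilde U_b^{(c)}\big)=\sum_{i,c}\tilde U_i^{(c)}(\lambda_{ic}+\epsilon).$$

Given the past, the expected arrivals and offered service in a frame are within $O(1)$ of $L$ times their steady state means. Current backlogs are within $O(L)$ of $\tilde U$. These implied constants do not depend on $L$. Squaring the queue update therefore bounds the drift of $\sum(U_i^{(c)})^2$ over one frame by

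$$O(L^2)-2L\Big(\Psi_d(W)-\sum\tilde U_i^{(c)}\lambda_{ic}\Big)+O(1)\sum\tilde U_i^{(c)}.$$

For large $L$ this is at most $O(L^2)-\epsilon L\sum\tilde U_i^{(c)}$. Summing over frames proves the claim. □

## IV. NETWORKS WITH ADDITIVE INTERFERENCE

### A. Independent Requests

A *resource* $\rho$ is a node together with one of its states, or a link together with one of its states. It *occurs* when that state holds, which has probability $p_\rho$. Each transmission *uses* three resources: those of its link, its sender, and its receiver. For a nonnegative vector $x$ on transmissions, let $x(\rho)$ be the total mass of the transmissions using $\rho$.

Suppose $x(\rho)\le\varepsilon p_\rho$ for all $\rho$, where $\varepsilon\le1$. *Requesting with intensity $x$* means that each link, using a private coin, selects each of its available transmissions $v$ with probability $x(v)/\pi(v)$. This is a mixture of strategies, and $v$ is requested with probability $x(v)$. Moreover,

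$$\mathbb E\{\text{number of other requests sharing a node with }v\mid v\text{ requested}\}\le3\varepsilon.\tag{4}$$

Indeed, links meeting $v$ in just one node depend on $v$ only through that node's resource $\rho$. They contribute at most $x(\rho)/p_\rho\le\varepsilon$ at each of the two nodes. The reverse link contributes at most $\varepsilon$.

For node-disjoint transmissions $u,v$, define the normalized interference, often called affectance,

$$\phi(u,v)=\min\{1,\ P_u\alpha_{a(u)b(v)}/J_v\},$$

where $0/0=0$. This is a function of $u$, $v$, and $F_{a(u)b(v)}$. Let $\bar\phi(u,v)$ be its average over that pair state. Set both quantities to zero when $u$ and $v$ share a node. Condition (1) implies $\sum_u\phi(u,v)\le1$, and is implied by $\sum_u\phi(u,v)<1$.

Call $x\ge0$ *admissible* if

$$x(\rho)\le p_\rho\ \text{ for all }\rho,\qquad\sum_ux(u)\bar\phi(u,v)\le1\ \text{ whenever }x(v)>0.\tag{5}$$

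**Lemma 1.** *(Achievability)* If $x$ is admissible and links request with intensity $x/8$, each $v$ succeeds with probability at least $x(v)/16$.

*Proof:* Condition on $v$ being requested. By (4), another request shares a node with $v$ with probability at most $3/8$. For $u$ disjoint from $v$, the two request events and $F_{a(u)b(v)}$ are independent. The expected sum of $\phi(u,v)$ over requested $u$ is thus at most $1/8$. By Markov's inequality, $v$ fails with conditional probability at most $1/2$. □

### B. Decoupling a Centralized Schedule

This subsection applies to every monotone network. Fix a set $V$ of transmissions. Let $M(V)$ be the largest size of a feasible subset of $V$ in the random state $S$. Let $m(V)$ be the largest integer $m\ge0$ with $\Pr[M(V)\ge m]\ge2^{-m}$. Summing tail probabilities gives

$$\mathbb E M(V)\le m(V)+1.\tag{6}$$

A *record* is an ordered list of node-disjoint transmissions, together with a value of $F_{ab}$ for each pair of nodes belonging to different members. By property 3, a record determines whether its members are feasible.

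For a probability vector $y$ on $V$, let $\mathcal Q_y^k$ be the law of the following experiment. Draw $k$ transmissions independently from $y$. If they are node-disjoint, complete the record with fresh pair states from their steady state laws. Otherwise the outcome counts as infeasible.

**Lemma 2.** *(Decoupling)* Let $m=m(V)\ge10$ and $\ell\ge\max\{1,\log(2e\,\pi(V)/m)\}$. Let $k\ge2$ and $T\ge1$ be integers with $T+k\le m/2$, and put

$$h=\frac m{400}\exp\Big(-40-\frac{40T\ell}m\Big).$$

There are a probability vector $y$ on $V$ and a law $\mathcal P$ on records of length $k$ such that:

(a) $\mathcal P$ is obtained from a random feasible record of length at least $T+1$ by choosing $k$ members uniformly without replacement.

(b) The relative entropy satisfies $D(\mathcal P\,\|\,\mathcal Q_y^k)\le4k^2\ell/T$.

(c) Call a transmission *heavy* if it uses a resource with $y(\rho)>p_\rho/h$. The heavy transmissions have $y$-mass at most $1/4$.

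*Proof:* See the Appendix. □

Parts (a) and (b) say that independent samples from $y$ resemble part of a centralized schedule. Part (c) says that most of these transmissions are available often enough for the links to generate such samples on their own.

### C. Equal Weights

Let $A(V)$ be the largest total mass of an admissible vector supported on $V$. The maximum exists because (5) defines a compact set. For the rest of this section, put $\ell=\log(60\Delta^2K)$, so that $\ell\ge4$.

**Lemma 3.** *(Sum Throughput)* If $A(V)<1$, then $\mathbb EM(V)\le3A(V)$. In all cases,

$$\mathbb EM(V)\le C\frac{\ell^2}{\log\ell}A(V).$$

*Proof:* Write $A=A(V)$ and $m=m(V)$. Suppose $A<1$, and take a maximizing vector $x$. Every $v\in V$ uses a saturated resource, one with $x(\rho)=p_\rho$. Otherwise $x(v)$ could be raised slightly, since any vector of mass below 1 satisfies the second condition in (5). The saturated resources have total probability at most $\sum_\rho x(\rho)=3A$. Members of a feasible set use distinct resources, all of which occur. Hence $\mathbb EM(V)\le3A$.

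Now suppose $A\ge1$. By (6), we may assume $m\ge\max\{A,40\ell\}$. A node has at most $2\Delta$ links with modes, and at most $\Delta^2$ such links interfere at a given receiver. The vector $\pi/(2\Delta^2K)$ restricted to $V$ is therefore admissible. Thus $\pi(V)\le2\Delta^2Km$, and $\ell$ meets the hypothesis of Lemma 2.

Apply that lemma with $k=2$ and $T=\lfloor m\log\ell/(40\ell)\rfloor$. Then

$$T\ge\frac{m\log\ell}{80\ell},\qquad h\ge\frac{e^{-40}m}{400\,\ell}.$$

Each member $v$ of a feasible record has $\sum_u\phi(u,v)\le1$, so part (a) gives $\mathbb E_{\mathcal P}\phi\le1/T$. Use the entropy inequality $\mathbb E_{\mathcal P}f\le D(\mathcal P\|\mathcal Q)+\log\mathbb E_{\mathcal Q}e^f$ with $f=-\phi$ and $\mathcal Q=\mathcal Q_y^2$. Since $e^{-\phi}\le1-\phi/2$ on $[0,1]$, we obtain

$$\sum_{u,v}y(u)y(v)\bar\phi(u,v)\le2\Big(\frac{16\ell}T+\frac1T\Big)\le\frac{34\ell}T.$$

Delete the heavy transmissions, and those $v$ with $\sum_uy(u)\bar\phi(u,v)>136\ell/T$. At least half the mass of $y$ remains. Multiplying the remainder by $\min\{h,T/(136\ell)\}$ makes it admissible. Hence $A\ge c\,m\log\ell/\ell^2$, and (6) completes the proof. □

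### D. Arbitrary Weights

Fix $W\ge0$. For each integer $j$, define the class

$$V_j=\{v:2^j\le W_{a(v)b(v)}\mu_v<2^{j+1}\}.$$

Let $\mathrm{val}(x)=\sum_j2^jx(V_j)$. We have

$$\Psi(W)\le2\sum_j2^j\,\mathbb EM(V_j).\tag{7}$$

There may be arbitrarily many classes, but only $O(\log(2\Delta))$ of them need to be separated in time.

**Lemma 4.** *(Combining Classes)* Some admissible $x$ satisfies

$$\sum_j2^jA(V_j)\le C\log(2\Delta)\,\mathrm{val}(x).$$

*Proof:* Let $x_j$ attain $A(V_j)$, and put $X=\sum_jx_j$. Let $x_j[a]$ be the mass of $x_j$ with sender $a$. The resource constraints give $x_j[a]\le1$. Define $\sigma_a=\max_j2^jx_j[a]$. Let $\sigma_a^*$ be the largest $\sigma_{a'}$ among the at most $2\Delta^2$ nodes within two hops of $a$ in the neighbor graph. Then

$$\sum_a\sigma_a^*\le2\Delta^2\sum_a\sigma_a\le2\Delta^2\,\mathrm{val}(X).$$

A transmission of class $j$ with sender $a$ is *low* if $2^j<\sigma_a^*/(8\Delta^2)$. Otherwise it is *middle* if $2^j<2\Delta\sigma_a$, and *high* if $2^j\ge2\Delta\sigma_a$.

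*Low part.* Summing a geometric series at each sender bounds its value by $\sum_a\sigma_a^*/(4\Delta^2)\le\mathrm{val}(X)/2$.

*Middle part.* Suppose two middle transmissions of classes $j,j'$ share a node or interfere. Their senders $a,a'$ are within two hops, so

$$2^j<2\Delta\sigma_a\le2\Delta\sigma_{a'}^*\le16\Delta^3\,2^{j'}.$$

By symmetry, $|j-j'|<q$, where $q=\lceil\log_2(16\Delta^3)\rceil$. Split the middle part of $X$ by the residue of $j$ modulo $q$. Within one residue, each constraint in (5) involves a single class. Each of the $q$ pieces is therefore admissible.

*High part.* Its mass at sender $a$ is at most $\sum_{2^j\ge2\Delta\sigma_a}\sigma_a2^{-j}\le1/\Delta$. Hence every vector dominated by the high part satisfies the second condition in (5).

Process the high transmissions in decreasing order of class. Give each $v$ the largest mass $x(v)\le X(v)$ allowed by the resource constraints. The result $x$ is admissible. For a saturated resource $\rho$, let $j_\rho$ be the class at which it became saturated. The value of $x$ on $\rho$ is at least $2^{j_\rho}p_\rho$, so $\sum_\rho2^{j_\rho}p_\rho\le3\,\mathrm{val}(x)$. A transmission of class $j$ that loses mass uses a saturated resource with $j_\rho\ge j$. The lost value is thus at most

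$$\sum_\rho\sum_{j\le j_\rho}2^jx_j(\rho)\le2\sum_\rho2^{j_\rho}p_\rho\le6\,\mathrm{val}(x).$$

So the high part has value at most $7\,\mathrm{val}(x)$.

Altogether, $\mathrm{val}(X)/2$ is at most $q+7$ times the largest admissible value. □

**Theorem 2.** *(Loss Under Additive Interference)* Every network with independent node and pair states and additive interference has loss factor

$$G\le C\log(2\Delta)\,\frac{\ell^2}{\log\ell},\qquad\ell=\log(60\Delta^2K).$$

If all modes have the same rate, the maximum sum of link rates is reduced by a factor of only $O(\ell^2/\log\ell)$.

*Proof:* Lemma 1 gives $\mathrm{val}(x)\le16\Psi_d(W)$ for every admissible $x$. Combine this with (7) and Lemmas 3 and 4, and apply (3). For the second statement there is only one class, so Lemma 4 is not needed. □

## V. GENERAL RATE-POWER CURVES

Without additivity, control of pairs is not enough. We instead use Lemma 2 with large $k$, so that the entire request set is likely to be feasible.

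We need Suen's inequality in the form given in [17]. Let $I_e$ be indicator variables with a dependency graph, meaning that disjoint families with no edges between them are independent. Then

$$\Pr\Big[\sum_eI_e=0\Big]\le\exp\Big(-\sum_e\mathbb EI_e+e^{2\delta}\sum_{\{e,e'\}:\,e\sim e'}\mathbb EI_eI_{e'}\Big),\tag{8}$$

where $\delta=\max_e\sum_{e'\sim e}\mathbb EI_{e'}$.

**Theorem 3.** *(Loss Under Monotone Interference)* Every monotone network with independent node and pair states has loss factor $G\le C\sqrt N\log(NK)$.

*Proof:* Put $\ell=\log(60N^2K)$. Define admissibility and $A(V)$ using $\Delta=N$ and $\phi(u,v)=1$ for all node-disjoint pairs. The proof of Lemma 1 now shows that $v$ is the only request with probability at least $x(v)/16$, so that lemma still holds. Lemma 4 and the first statement of Lemma 3 also hold with unchanged proofs.

Let $B(V)$ be the largest expected number of successes in $V$ under a strategy. We claim that

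$$A(V)\ge1\quad\Longrightarrow\quad\mathbb EM(V)\le C\ell^2B(V)^2.\tag{9}$$

Let $m=m(V)$ and $k=\lfloor c\sqrt m/\ell\rfloor$, with $c$ a sufficiently small constant. Since $B(V)\ge1/16$, the claim follows from (6) if $k<400$.

Otherwise apply Lemma 2 with $T=\lfloor m/\ell\rfloor$, noting that $\pi(V)\le N^2K$. Then $h\ge e^{-80}m/400$, and the relative entropy is at most $8c^2\le0.1$. Because $\mathcal P$ is supported on feasible records,

$$\mathcal Q_y^k(\text{feasible})\ge e^{-0.1}\ge0.9.\tag{10}$$

Let $x$ equal $ky/10$ on transmissions that are not heavy, and zero elsewhere. Its mass $\nu$ lies in $[3k/40,k/10]$, so $\nu\ge30$. We have $x(\rho)\le\varepsilon p_\rho$ with $\varepsilon=k/(10h)$. Choose $c$ small enough that $k\varepsilon\le0.01$.

First consider a Poisson sample of intensity $x$, completed with fresh pair states. It can be formed by drawing a Poisson number of samples from $y$, with mean $k/10$, and deleting the heavy ones. This number exceeds $k$ with probability at most $0.1$. By (10) and monotonicity, the Poisson sample is infeasible with probability at most $0.2$.

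Now let $R$ be the actual request set under intensity $x$. Fix a record with members $v_1,\dots,v_j$, where $j\le k$, and pair states $f$. Links avoiding its nodes are independent of its states and of the coins of its links. Their total request probability is at least $\nu-2k\varepsilon$.

Apply (8) to these links, joining two links when they share a node. Here $\delta\le2\varepsilon$, and the sum over pairs is at most $3\varepsilon\nu/2$ by (4). None of these links makes a request with probability at most $\exp(-\nu+2k\varepsilon+2\varepsilon\nu)\le1.1e^{-\nu}$. Therefore

$$\Pr[R=\{v_1,\dots,v_j\},\text{ with pair states }f]\le1.1\,e^{-\nu}\Pr[f]\prod_{i=1}^jx(v_i).$$

The right side is $1.1$ times the probability of the same outcome for the Poisson sample. Thus $R$ is node-disjoint, of size at most $k$, and infeasible with probability at most $0.22$.

Also, $\Pr[|R|>k]\le0.1$, and by (4) two requests share a node with probability at most $0.01$. Finally, $\mathrm{Var}\,|R|\le(1+3\varepsilon)\nu$, so Chebyshev's inequality gives $\Pr[|R|<\nu/2]\le0.14$. Hence $R$ is feasible and has at least $\nu/2$ members with probability at least $1/2$. This gives $B(V)\ge3k/160$, and (9) follows from (6).

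It remains to sum (7). Write $\Psi_d=\Psi_d(W)$. By Lemmas 1, 3, and 4, the classes with $A(V_j)<1$ contribute $O(\log N)\Psi_d$. For every other class, $2^jB(V_j)\le\Psi_d$ and $M(V_j)\le N$, so

$$2^j\,\mathbb EM(V_j)\le\min\{C\ell^2\Psi_d^2\,2^{-j},\ N2^j\}.$$

These bounds decay geometrically on both sides of their crossing point, and sum to $O(\sqrt N\ell)\Psi_d$. Apply (3). □

## VI. NETWORKS WITH A LARGE LOSS

All networks in this section consist of node-disjoint links with at most one mode, of unit rate. No other node pairs have modes, so all traffic is single-hop. It follows that $G\ge\Psi(W)/\Psi_d(W)$ for every nonzero choice of weights on these links.

### A. A Single Block

We use ON/OFF links with a fixed conflict graph. Take power, noise, and SINR threshold equal to 1. A direct gain is 1 when the link is ON and 0 otherwise. A cross gain is 1 between conflicting links and 0 otherwise. The only random gain at a node is that of its own link, so measuring all incident gains would reveal nothing more.

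Let $k$ be large, and set

$$\theta=k^{-7},\qquad p=\theta2^{-k},\qquad s=\lfloor k^2/(50\log_2k)\rfloor.$$

A *block* has one link for each point of $\Omega=\mathbb F_2^k\times\mathbb F_2^k$. Links are ON independently with probability $p$. Links $(\xi,\zeta)$ and $(\xi',\zeta')$ conflict when $\xi\cdot\zeta'+\xi'\cdot\zeta=1$.

**Lemma 5.** *(Centralized Throughput of a Block)* If points of $\Omega$ are marked independently with probability at least $p/2$, then with probability at least $1/3$ there are $s$ marked points with no conflicts.

*Proof:* We may take the marking probability to be $q=p/2$. For a symmetric binary $k\times k$ matrix $M$, the set $L_M=\{(\xi,M\xi)\}$ has no conflicts. Let $Y$ count the pairs $(M,I)$ in which $I$ is an $s$-element subset of $L_M$ with all points marked. Then

$$\mathbb EY^2/(\mathbb EY)^2=\mathbb E\,q^{-|I\cap I'|},$$

where $(M,I)$ and $(M',I')$ are independent and uniform over all pairs, marked or not.

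Given that $M+M'$ has rank $r$, the set $L_M\cap L_{M'}$ has $2^{k-r}$ points. Any $i$ of them lie in $I\cap I'$ with probability at most $(s/2^k)^{2i}$. Bounding $q^{-|I\cap I'|}$ by $\sum_{Q\subseteq I\cap I'}q^{-|Q|}$, its conditional expectation is at most

$$\sum_{i=0}^s\frac1{i!}\Big(\frac{2s^2}{\theta\,2^r}\Big)^i\le\sum_{i=0}^s\frac{(k^{11}2^{-r})^i}{i!}.$$

This is at most $e$ when $r\ge11\log_2k$, and is always at most $ek^{11s}\le e2^{0.22k^2}$.

There are at most $2^{2kr}$ matrices of rank at most $r$, and $M+M'$ is uniform on $2^{k(k+1)/2}$ matrices. The rank is therefore below $11\log_2k$ with probability at most $2^{22k\log_2k-k^2/2}$. Hence $\mathbb EY^2/(\mathbb EY)^2\le e+o(1)\le3$, and $\Pr[Y>0]\ge1/3$. □

Let $\mathbf J$ be the all-ones matrix on $\Omega\times\Omega$, and let $\|\cdot\|$ denote the operator norm.

**Lemma 6.** *(Mixing)* Suppose $\|H-\eta\mathbf J\|\le C2^k$, with $\eta>0$. Let $x,x'\in[0,p]^\Omega$, where $x'$ has mass $X'>0$. The points $v$ with $(Hx')_v\le\eta X'/2$ have $x$-mass at most $4C^2\theta^2/(\eta^2X')$.

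*Proof:* Let $x''$ be the restriction of $x$ to these points, with mass $X''$. Then

$$\tfrac12\eta X''X'\le(x'')^{\mathsf T}(\eta\mathbf J-H)x'\le C2^k\sqrt{pX''}\sqrt{pX'}=C\theta\sqrt{X''X'}.$$

Rearranging gives the bound. □

If $H_0$ is the conflict matrix of a block, then $\mathbf J-2H_0$ is a Hadamard matrix of order $4^k$. Lemma 6 therefore applies to $H_0$ with $\eta=1/2$. For $x\in[0,p]^\Omega$ of mass $X\ge1$, it bounds the sum below by $16C^2\theta^2+Xe^{-X/4}$. The case $X<1$ is immediate, so for large $k$ we always have

$$\sum_vx_v\,e^{-(H_0x)_v}\le2.\tag{11}$$

Under a strategy, links request independently with probabilities $x_v\le p$, and (11) bounds the expected number of successes. A centralized controller obtains at least $s/3$. Thus, for $K=1$, the order $\log^2\Delta/\log\log\Delta$ in the sum rate statement of Theorem 2 is exact.

### B. A Tree of Blocks

A further logarithmic loss arises because links of low weight cannot tell when they would disturb a link of high weight.

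**Theorem 4.** *(The Exponent 3 Is Necessary)* (a) For every large $\Delta$, some network with a fixed conflict graph, independent ON/OFF links, and at most $\Delta$ nodes has $G\ge c\log^3\Delta/(\log\log\Delta)^2$.

(b) Fix $\gamma\in(0,1)$. For large $N$, some such network with at most $N$ nodes has loss $\Omega_\gamma(\log^3N/(\log\log N)^2)$, even if a coordinator sees all of $S(t)$ and broadcasts $N^{1-\gamma}$ bits to the links on every slot.

*Proof:* Take a complete tree with branching number $b=k^5$ and $d=\lfloor k/\log_2k\rfloor$ levels, and place a block at each vertex. There are at most $2^{5k}$ blocks, and so at most $2^{7k+1}$ nodes. A block at depth $j$, and each of its links, has weight $b^{-j}$. The blocks on each level have total weight 1.

For each block and each of its proper descendants, add conflicts between their links independently with probability $\eta=k^{-3}$. An $n\times n$ matrix with independent, centered entries bounded by 1 has norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$ [18, Theorem 4.4.5]. Hence, with probability $1-o(1)$, all these bipartite conflict matrices satisfy the hypothesis of Lemma 6.

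*Centralized value.* Process the blocks from the root downward. In each block choose, if possible, exactly $s$ ON links that conflict neither with each other nor with links chosen in its ancestors. Otherwise choose none.

The ancestors supply at most $ds$ links. Over the randomness of the added conflicts, each link of the current block avoids them independently with probability at least $1-\eta ds\ge1/2$. By Lemma 5, the expected total weight is at least $ds/3$. It never exceeds $ds$. We can therefore fix a conflict graph that satisfies all the norm bounds and has $\Psi(W)\ge ds/4$.

*Distributed value.* Fix a strategy. Call a block *busy* if its expected number of requests is at least $1/k$. A block that is not busy has throughput at most $1/k$.

Suppose a block has at least $b$ busy descendants, and fix $b$ of them. Apply Lemma 6 to each. The exceptional links of the block have total request probability at most

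$$b\cdot\frac{4C^2\theta^2k}{\eta^2}=\frac{4C^2}{k^2}.$$

Every other link avoids interference from these descendants with probability at most $\exp(-b\eta/(2k))=e^{-k/2}$. By independence and (11), the block has throughput at most $4C^2/k^2+2e^{-k/2}\le1/k$. These two kinds of blocks together contribute at most $d/k\le1$ to the weighted throughput.

The remaining blocks are busy and have fewer than $b$ busy descendants. Those with no remaining ancestor form an antichain, and so have total weight at most 1. Below each of them lie fewer than $b$ remaining blocks, each with at most $1/b$ of its weight. The remaining blocks thus have total weight at most 2, and contribute at most 4 by (11).

Hence $\Psi_d(W)\le5$ and $G\ge ds/20=\Omega(k^3/\log^2k)$. Taking $k=\lfloor(\log_2\Delta-1)/7\rfloor$ proves (a).

For (b), take $k=\lfloor(\gamma/11)\log_2N\rfloor$ and $n=\lfloor N/2^{7k+1}\rfloor$ independent, non-interfering copies of the network. One copy has weighted throughput at most $w=2^{3k}$, and $N^{1-\gamma}\le n/w$ for large $N$.

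Fix the common information. Each possible message $i$ selects a strategy, whose weighted throughput $Y_i$ is a sum of $n$ independent variables in $[0,w]$, each of mean at most 5. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb Ee^{Y_i/w}\le e^{10n/w}$. There are at most $2^{n/w}$ messages, so

$$\mathbb E\max_iY_i\le w\log\sum_i\mathbb Ee^{Y_i/w}\le11n.$$

The centralized value is at least $nds/4$. □

### C. Non-Additive Interference and Dependent Channels

**Theorem 5.** *(Additivity Is Needed)* For every large $N$, some monotone network with independent states, $K=1$, and at most $N$ nodes has $G\ge c\sqrt N$. In this network, any failure can be attributed to at most two other transmissions.

*Proof:* Take $n=\lfloor N/2\rfloor$ links. The state of each transmitter is an independent uniform color in $\{1,\dots,n\}$. All requests fail if two active transmitters have the same color, and all succeed otherwise. A centralized controller activates one link of each color present, obtaining at least $(1-1/e)n$ on average.

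Fix a strategy, and consider any set of links with total request probability $X'$. Let $x_z\le1$ be their expected number of requests of color $z$. That number is binomial with parameters $nx_z$ and $1/n$, so it equals 2 with probability at least $(x_z^2-x_z/n)/6$.

The bin counts of independently thrown balls are negatively associated [19]. In particular, the probability that all color counts are at most 1 is at most the product of the separate probabilities. Since $\sum_zx_z^2\ge X'^2/n$, this is at most $\exp(-(X'^2-X')/(6n))$.

Let $X$ be the total request probability of all links. A link succeeds only if the other links, for which $X'\ge X-1$, have no repeated color. For $X\ge2$ the throughput is therefore at most $X\exp(-(X-2)^2/(6n))=O(\sqrt n)$. For $X<2$ it is less than 2. □

Finally, suppose pair states may be dependent. Take $N/2$ links with constant link states. Let each transmitter, with probability $1/2$ and independently of the other transmitters, have gain 1 to all other receivers, and otherwise gain 0 to all of them. Centralized throughput is at least $N/4$. A strategy making $j$ requests obtains $j2^{1-j}\le1$. The loss is then linear, even with additive interference.

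## VII. CONCLUSIONS

We have determined, up to lower order factors, the worst case cost of running a time varying network without exchanging current channel states. Under independent fading and mobility, with one link per node and finitely many modes, the cost is nearly cubic in the logarithm of the neighborhood size when interference is additive. It is nearly $\sqrt N$ for general monotone interference.

Some gaps remain. For fixed $K$, our bounds differ by a factor of $\log\log\Delta$ in the first case and $\log N$ in the second. The absolute constants are large and have not been optimized. The choice of a strategy for each frame contains the maximum weight independent set problem, as does the optimization in DRPC. Unlike that optimization, it can be carried out before the channel states are known.

## APPENDIX

*Proof of Lemma 2:* Draw $S$ conditioned on $M(V)\ge m$. Choose a feasible $m$-element subset of $V$ by a fixed rule, and list it in uniformly random order as $v_1,\dots,v_m$. Let $H_i$ be the record of the first $i$ members. We write $\mathbb P$ and $\mathbb E$ for this experiment, and keep $\Pr$ for the unconditioned channel law.

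For a record $r$, let $\pi(r)=\Pr[S\text{ agrees with }r]$. By independence, this is the product of the probabilities of its transmissions and its pair states. Thus the sum of $\pi(r)$ over records of length $i$ in $V$ is at most $\pi(V)^i$. Writing $(m)_i=m(m-1)\cdots(m-i+1)$, for every channel event $\mathcal B$ we have

$$\mathbb P[H_i=r,\ S\in\mathcal B]\le\frac{2^m}{(m)_i}\Pr[S\text{ agrees with }r,\ S\in\mathcal B].\tag{12}$$

*Step 1: An entropy identity.* Define

$$g(r)=\log\frac{\mathbb P[H_i=r]}{\pi(r)}\quad\text{for }r\text{ of length }i,\qquad D_i=\mathbb Eg(H_i).$$

Then $D_0=0$. The log-sum inequality gives $D_1\ge-\log\pi(V)$, and (12) gives $D_m\le\log(2^m/m!)\le m\log(2e/m)$.

Fix $t$ and $n$ with $t+n\le m$. An *extension* of $H_t$ is one further transmission together with its pair states to the nodes of $H_t$. Given $H_t$, compare the law of $H_{t+n}$ with the following reference law. Draw $n$ extensions independently from the conditional law of $H_{t+1}$. If they are node-disjoint, draw the pair states between them afresh.

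Let $H^{(j)}$ be the record formed by $v_1,\dots,v_t,v_{t+j}$. The probability of the pair states between the $n$ new members is

$$\frac{\pi(H_{t+n})}{\pi(H_t)}\prod_{j=1}^n\frac{\pi(H_t)}{\pi(H^{(j)})}.$$

The log-likelihood ratio of the true law to the reference law is therefore

$$g(H_{t+n})-g(H_t)-\sum_{j=1}^n\big(g(H^{(j)})-g(H_t)\big).$$

Each $H^{(j)}$ has the same law as $H_{t+1}$. Hence the relative entropy, averaged over $H_t$, equals

$$\mathcal I(t,n)=D_{t+n}-D_t-n(D_{t+1}-D_t).\tag{13}$$

*Step 2: Choosing $t$.* Put $e_i=D_{i+1}-D_i+\log\pi(V)$ for $0\le i<m$. By (13), $e_{i+1}-e_i=\mathcal I(i,2)\ge0$. The bounds on $D_1$ and $D_m$ give $e_0\ge0$ and $\sum_ie_i\le m\ell$. Thus $0\le e_i\le2\ell$ for $i\le m/2$. Furthermore,

$$\sum_{t=0}^{T-1}\mathcal I(t,k)=\sum_{t=0}^{T-1}\sum_{j=0}^{k-1}(e_{t+j}-e_t)\le k\sum_{t=0}^{T-1}(e_{t+k}-e_t)\le2k^2\ell.$$

Fix $t<T$ with $\mathcal I(t,k)\le2k^2\ell/T$.

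Given $H_t=r$, let $y_r$ be the law of $v_{t+1}$, and let $\mathcal P_r$ be the law of the record of $v_{t+1},\dots,v_{t+k}$. The last $m-t\ge T+1$ members are feasible and in uniformly random order, so each $\mathcal P_r$ satisfies (a). Discarding the pair states between old and new members cannot increase relative entropy. Therefore

$$\mathbb E\,D\big(\mathcal P_{H_t}\,\big\|\,\mathcal Q^k_{y_{H_t}}\big)\le2k^2\ell/T.\tag{14}$$

*Step 3: Heavy transmissions.* Call $\rho$ *heavy for $r$* if $y_r(\rho)>p_\rho/h$. Since $\sum_\rho y_r(\rho)=3$, these resources have total probability at most $3h$. Let $n^*$ count the members $v_{t+1},\dots,v_m$ that use a resource heavy for $H_t$. Put $j=\lceil m/40\rceil$.

If $H_t=r$ and $n^*\ge j$, then some $j$ resources heavy for $r$ occur, on node sets disjoint from each other and from $r$. Under $\Pr$, such resources are independent of each other and of agreement with $r$. A union bound and (12) give

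$$\mathbb P[n^*\ge j]\le\frac{2^m}{(m)_t}\sum_r\pi(r)\frac{(3h)^j}{j!}\le2^m\Big(\frac{2\pi(V)}m\Big)^t\Big(\frac{3eh}j\Big)^j.$$

The middle factor is at most $e^{T\ell}$. Since $120e<400$, the definition of $h$ makes the last factor at most $e^{-m-T\ell}$. Thus $\mathbb P[n^*\ge j]\le(2/e)^m\le1/20$.

When $n^*<j$, we have $n^*/(m-t)\le1/20$. By the symmetry of the random order, the expected $y_{H_t}$-mass of the heavy transmissions is

$$\frac{\mathbb En^*}{m-t}\le\frac1{10}.\tag{15}$$

By Markov's inequality applied to (14) and (15), statement (b) fails with probability at most $1/2$, and statement (c) fails with probability at most $2/5$. Some value $r$ of $H_t$ satisfies both. Take $y=y_r$ and $\mathcal P=\mathcal P_r$. □
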